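# A short proof of the $1-e^{-1}$ guarantee for MAX SAT with cardinality constraint

Claude

*Autonomous unpublished manuscript*

Sviridenko proved that weighted MAX SAT with at most $k$ true variables has a deterministic polynomial-time $(1-e^{-1})$-approximation algorithm. We give a short proof of this theorem. Budgets $k\le 4$ are solved by enumeration. For $k\ge 5$ we round the solution of a single linear program. One product formula bounds the failure probability of every clause, whatever its number of negations, and the same formula derandomizes the rounding.

## 1 Introduction

An instance of cardinality constrained MAX SAT (CC-MAX SAT) consists of clauses $C_1,\ldots,C_m$ over Boolean variables $x_1,\ldots,x_n$, nonnegative rational weights $w_1,\ldots,w_m$, and an integer $k\ge 0$. Each clause is a disjunction of any number of variables and negated variables. The task is to make at most $k$ variables true so that the satisfied clauses have the largest possible total weight. We may assume that $k\le n$.

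Feige [3] showed that no ratio better than $1-e^{-1}$ is achievable in polynomial time unless $P=NP$, even when there are no negations. Sviridenko [8] attained this ratio for arbitrary clauses by drawing variables with replacement according to a fractional solution. His analysis has four cases, according to the number of negations in a clause. It expands the probabilities by inclusion–exclusion and estimates the alternating sums by inequalities valid beyond an unspecified constant threshold. His derandomization passes to a second instance with shortened clauses.

Byrka, Pensyl, Rybicki, Srinivasan and Trinh [1, Appendix G] gave a simple randomized algorithm that rounds a scaled fractional solution independently. Its ratio is $1-e^{-1}-\varepsilon$ for fixed $\varepsilon>0$, so it does not give Sviridenko's theorem. Reductions of CC-MAX SAT to maximum coverage are also known [5, 6], but they lose a factor $1-\varepsilon$ and their running time is not polynomial in $k$.

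In this note we prove the exact ratio, both for the randomized rounding and for a deterministic algorithm, from two lemmas of a few lines each. We need no case analysis by negations, no inclusion–exclusion, no limits and no second instance. The only nonelementary fact used is that linear programs can be solved in polynomial time.

The relaxation, the rounding and the enumeration of small solutions come from [8], which builds on Goemans and Williamson [4]. Our contribution is the estimator (5) and the analysis based on it. It is a pessimistic estimator in the sense of Raghavan [7]; see also Young [9] for turning repeated sampling into a greedy algorithm in this way. Its product form is suggested by the negative dependence of balls in bins [2], although we use no result on that subject. Lemma 1 is a finite version of the inequality $1-e^{-y}\le e^{y-1}$ used in [8], and is related to the inequality $1-4^{-y}\le 4^{y-1}$ in [4].

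## 2 Linear relaxation and approximation algorithm

Let $I_j^+$ and $I_j^-$ be the sets of indices of the variables that occur in $C_j$ without and with negation, respectively. We use the linear program

$$\max \sum_{j=1}^m w_jz_j \tag{1}$$

subject to

$$z_j\le \sum_{i\in I_j^+}y_i+\sum_{i\in I_j^-}(1-y_i)\qquad (j=1,\ldots,m), \tag{2}$$

$$\sum_{i=1}^n y_i\le k,\qquad y\in[0,1]^n,\qquad z\in[0,1]^m. \tag{3}$$

Denote its optimal value by $F^*$. Every feasible truth assignment gives a feasible point of the same value, so $F^*$ is at least the optimum of the instance.

If $k\le4$, we solve the instance exactly by trying all $O(n^4)$ feasible assignments. From now on $k\ge5$, and the randomized algorithm is as follows.

1. Find an optimal solution $(y,z)$ of (1)–(3). Put $p_i=y_i/k$ for $1\le i\le n$ and $p_0=1-\sum_{i=1}^n p_i$. The index $0$ is a blank that belongs to no clause.
2. Draw $k$ indices independently from the distribution $(p_0,\ldots,p_n)$. Let $S_s$ be the set of indices seen in the first $s$ draws, with $S_0=\emptyset$. For $1\le i\le n$, make $x_i$ true exactly when $i\in S_k$.

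The resulting assignment is always feasible. We identify a set $S\subseteq\{0,\ldots,n\}$ with the assignment it defines, and write $f(S)$ for the weight of the clauses it satisfies.

## 3 Analysis of the algorithm

Throughout this section $(y,z)$ may be any feasible solution of (2)–(3).

### 3.1 Preliminaries

For $u\in[0,1]$ and integers $t\ge0$, put

$$b_t(u)=1-\Bigl(1-\frac{u}{k-1}\Bigr)^t.$$

Then $0\le b_t(u)\le1$, $b_0(u)=0$, and

$$b_{t+1}(u)=b_t(u)+\frac{u}{k-1}\bigl(1-b_t(u)\bigr). \tag{4}$$

**Lemma 1** *If $k\ge5$, then $b_k(u)\le e^{u-1}$ for all $u\in[0,1]$.*

*Proof.* The function $g(u)=(1-\frac{u}{k-1})^k$ is convex on $[0,1]$. By convexity and Bernoulli's inequality with exponent $k/5\ge1$,

$$\frac{g(u)+g(1-u)}2\ge \Bigl(1-\frac1{2(k-1)}\Bigr)^k\ge\Bigl(1-\frac{k}{10(k-1)}\Bigr)^5\ge\Bigl(\frac78\Bigr)^5>\frac12 .$$

Hence $b_k(u)=1-g(u)\le g(1-u)\le e^{-(1-u)}$. $\square$

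For each clause $C_j$ let

$$X_j=\min\Bigl\{1,\sum_{i\in I_j^+}y_i\Bigr\},\qquad a_j=1-\frac{X_j}{k},$$

and for $S\subseteq\{0,\ldots,n\}$ define

$$U_j(S,t)=\begin{cases}0 & \text{if } S\cap I_j^+\ne\emptyset,\\[4pt] a_j^{\,t}\displaystyle\prod_{i\in I_j^-\setminus S}b_t(y_i) & \text{otherwise.}\end{cases} \tag{5}$$

An empty product equals $1$. Since $b_0=0$, the number $U_j(S,0)$ is $1$ if $S$ falsifies $C_j$, and is $0$ otherwise.

Informally, $U_j(S,t)$ estimates the probability that $C_j$ ends up false when $S$ has been drawn and $t$ draws remain. Those draws must avoid $I_j^+$, which accounts for $a_j^t$. They must also hit every index of $I_j^-\setminus S$, which accounts for the product. Using $k-1$ instead of $k$ in $b_t$ pays for the dependence between these two requirements.

**Lemma 2** *For every clause $C_j$, every set $S$ and every integer $t\ge0$,*

$$\sum_{i=0}^n p_i\,U_j(S\cup\{i\},t)\le U_j(S,t+1).$$

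*Proof.* If $S$ meets $I_j^+$, both sides are zero. Otherwise write $a=a_j$, $R=I_j^-\setminus S$ and $\beta_i=b_t(y_i)$. Let $B=\prod_{l\in R}\beta_l$ and $B_i=\prod_{l\in R\setminus\{i\}}\beta_l$.

Only indices $i\notin I_j^+$ contribute to the sum, and their total probability is at most $a$. For such an index, $U_j(S\cup\{i\},t)$ equals $a^tB$ if $i\notin R$, and equals $a^tB_i=a^t\bigl(B+(1-\beta_i)B_i\bigr)$ if $i\in R$. Also $a\ge (k-1)/k$, so $p_i\le a\,y_i/(k-1)$ for $i\in R$. Therefore

$$\begin{aligned}
\sum_{i=0}^n p_i\,U_j(S\cup\{i\},t)
&\le a^{t+1}\Bigl(B+\sum_{i\in R}\frac{y_i}{k-1}(1-\beta_i)B_i\Bigr)\\
&\le a^{t+1}\prod_{i\in R}\Bigl(\beta_i+\frac{y_i}{k-1}(1-\beta_i)\Bigr)\\
&=U_j(S,t+1).
\end{aligned}$$

The second inequality follows by expanding the product and discarding nonnegative terms. The equality is (4). $\square$

### 3.2 Evaluation of expectation

**Theorem 1** *Let $k\ge5$, and let $S_k$ be obtained by rounding any feasible solution $(y,z)$ of (2)–(3). Then $S_k$ satisfies each clause $C_j$ with probability at least $(1-e^{-1})z_j$. In particular, if $(y,z)$ is optimal, then*

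$$F^*\ge E\bigl(f(S_k)\bigr)\ge(1-e^{-1})F^*.$$

*Proof.* Applying Lemma 2 to each draw gives

$$\Pr(C_j\text{ is false})=E\bigl(U_j(S_k,0)\bigr)\le E\bigl(U_j(S_{k-1},1)\bigr)\le\cdots\le U_j(\emptyset,k).$$

By (2) and $z_j\le1$ we have $z_j\le X_j+\sum_{i\in I_j^-}(1-y_i)$. Using $a_j^k\le e^{-X_j}$, Lemma 1, and the convexity of $e^{-z}$ on $[0,1]$, we obtain

$$U_j(\emptyset,k)\le e^{-X_j}\prod_{i\in I_j^-}e^{-(1-y_i)}\le e^{-z_j}\le1-(1-e^{-1})z_j. \tag{6}$$

This proves the first claim. Summing with weights $w_j$ gives the lower bound on the expectation. The upper bound holds because $S_k$ is always feasible. $\square$

## 4 Derandomization

Lemma 2 bounds an average over the next index. It therefore suffices to choose the best index instead of a random one.

**Theorem 2** *CC-MAX SAT has a deterministic polynomial-time $(1-e^{-1})$-approximation algorithm.*

*Proof.* Budgets $k\le4$ were handled in Section 2, so let $k\ge5$. Take an optimal solution $(y,z)$ of (1)–(3) and put

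$$\Phi(S,t)=\sum_{j=1}^m w_jU_j(S,t).$$

Start with $S_0=\emptyset$. For $s=1,\ldots,k$, let $S_s=S_{s-1}\cup\{i\}$, where $i\in\{0,\ldots,n\}$ minimizes $\Phi(S_{s-1}\cup\{i\},k-s)$. The final set $S_k$ defines a feasible assignment.

A minimum is at most an average, so Lemma 2 gives $\Phi(S_s,k-s)\le\Phi(S_{s-1},k-s+1)$. With $W=\sum_jw_j$, these inequalities and (6) yield

$$W-f(S_k)=\Phi(S_k,0)\le\Phi(\emptyset,k)\le W-(1-e^{-1})F^*.$$

Thus $f(S_k)\ge(1-e^{-1})F^*$.

The algorithm solves one linear program and evaluates $\Phi$ at $k(n+1)$ points. The solution $y$ can be taken rational and of polynomial bit length, and all exponents in (5) are at most $k\le n$. Hence each evaluation is exact and takes polynomial time. $\square$

## 5 Discussion

The algorithm of [8] solves a family of programs, each prescribing the value of $\sum_i y_i$, and rounds the best one. If that program prescribes $\sum_i y_i=k$, its solutions satisfy (3), we have $p_0=0$, and the rounding is exactly that of Section 2. So our Theorem 1 contains the lower bound of Theorem 1 in [8], with the unspecified threshold $M$ replaced by $5$.

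The accompanying upper bound, which the approximation guarantee does not need, should be read for the relaxation with the inequality in (3). With an equality it can fail. For the unit-weight clauses $\bar x_1,\ldots,\bar x_n$, the program with $\sum_i y_i=k$ has value $n-k$, while a repeated draw leaves more than $n-k$ clauses satisfied.

We have not tried to minimize the threshold $5$, but this rounding needs some threshold. For $k=1$ and $y_1=y_2=1/2$, the clause $\bar x_1\vee x_2$ has fractional value $1$ and is satisfied with probability only $1/2$. The deterministic algorithm is greedy, but its objective $\Phi$ depends on a fractional solution. We do not know whether an equally short proof can avoid linear programming altogether.
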